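# A CRITICAL HÖLDER EXPONENT 2/5 FOR BOOTSTRAPPING THE MAXIMAL ERROR IN UNFOLDING SPHERE SIZE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap confidence bands in Wicksell's problem rely on an estimate of the distribution of the maximal studentized error of a kernel estimator. Their theory assumes that $R_n=n^{1/2}h^{s+1}(\log n)^{1/2}\to0$, where $h$ is the bandwidth and $s$ is the smoothness of the density. It is determined how far this undersmoothing condition can be relaxed by any method, for deterministic bandwidths and with consistency understood uniformly over a Hölder ball of known exponent $s$. The threshold is $R_n=(\log n)^{\min\{1,5s/2\}+o(1)}$. For $s>2/5$, consistency on every ball is possible if and only if $R_n=o(\log n)$. On a given ball, a consistent bootstrap exists for some bandwidth of the sup-norm optimal order if and only if $s>2/5$. The exponent comes from the degree of polynomial approximations to the Boolean OR function.

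**Keywords:** bootstrap, confidence bands, minimax lower bound, polynomial approximation, undersmoothing, Wicksell's problem.

**Mathematics Subject Classification:** 62G09, 62G15, 62G20, 60G70, 41A10.

## 1. INTRODUCTION

This article asks how much undersmoothing is needed to calibrate simultaneous confidence bands by the bootstrap in a classical inverse problem of stereology.

In Wicksell's corpuscle problem ([22]), an opaque material containing spherical particles is seen only through a plane section. As in [15, 23, 24], we work with squared radii. If those of the spheres have a density $f$ on $[0,1]$, then those of the observed circles have the density

$$g(z)=\frac1{2m}\int_z^\infty (x-z)^{-1/2}f(x)\,dx,\quad z\ge0,\qquad m=\int_0^1x^{1/2}f(x)\,dx. \tag{1.1}$$

For $f$ of Hölder smoothness $s$, the kernel estimator of [21] with bandwidth $h$ has worst-case bias of order $h^s$ and maximal stochastic error of order $(\log n/n)^{1/2}h^{-1}$. The optimal order of the bandwidth is therefore $h_n^\circ=(\log n/n)^{1/(2s+2)}$.

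Following Bickel and Rosenblatt [2] and the work [3] on deconvolution, Wojdyła and Szkutnik [24] constructed asymptotic bands around this estimator. Wojdyła [23] proposed to calibrate them by a smoothed bootstrap. Both papers take $s$ to be an integer and assume (see assumption 2(c) in [23]) that

$$R_n:=n^{1/2}h^{s+1}(\log n)^{1/2}=(h/h_n^\circ)^{s+1}\log n \tag{1.2}$$

tends to zero. This makes the bias negligible, but widens the band by more than the factor $(\log n)^{1/(s+1)}$. Resampling from a smooth density can reproduce bias, so one may hope that a suitable smoothed bootstrap does not need this condition.

In related models, the bias is usually made negligible or replaced by an upper bound, see, e.g., [5, 9, 16]. In [5], for instance, exact coverage costs a logarithmic factor, while the band of optimal width is conservative. Bias corrections ([8, 11]) use smoothness beyond that exploited by the original estimator, and the method of [14] gives up simultaneous coverage. We are not aware of an earlier result that locates the bandwidth at which the distribution of the maximal error, bias included, stops being estimable.

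We prove the following for deterministic bandwidths, with consistency required uniformly over a Hölder ball of known exponent.

- For $s>2/5$, and so for every smoothness considered in [23], the condition $R_n\to0$ can be replaced by $R_n=o(\log n)$. No method works on every ball under a weaker condition.
- For $s\le2/5$, the threshold is $R_n=(\log n)^{5s/2+o(1)}$.
- On a given ball, some bandwidth of order $h_n^\circ$ admits a consistent bootstrap exactly when $s>2/5$. For $s\le 2/5$ and such bandwidths, no estimator of the distribution function is asymptotically better, in the worst case, than the constant $1/2$.

The exponent has a simple explanation. A high peak of the stochastic error is about $(\log n)^{-1/2}$ bandwidths wide, and a bias of $(\log n)^{-1/2}$ standard deviations changes the distribution of the maximum. Under one peak, a Hölder density has room for about $Q=R_n^{1/s}(\log n)^{-1/2}$ bumps of that height. The maximum essentially records whether at least one bump is present, which is the OR of $Q$ bits. Single bumps are undetectable, and the sample reveals only the moments of their pattern up to an order of roughly $\log n$. Approximating OR requires polynomials of degree $Q^{1/2}$ ([18]). The equation $Q^{1/2}=\log n$ gives $R_n=(\log n)^{5s/2}$.

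Section 2 contains the assumptions, the results and their proofs. Section 3 discusses their scope.

## 2. BANDWIDTH THRESHOLDS FOR THE BOOTSTRAP

Let $Z_1,\dots,Z_n$ be independent with density $g$. Put $\phi=f/m$ and

$$\hat\phi_h(x)=\frac{-2}{\pi nh^{3/2}}\sum_{i=1}^nK\Big(\frac{x-Z_i}h\Big),\qquad K(x)=\int_0^\infty y^{-1/2}K_0'(x+y)\,dy,$$

where $K_0$ is a kernel. The bands of [23, 24] are centred at $\hat f_n=\hat m\hat\phi_h$, where $\hat m$ estimates $m$.

### 2.1. BOOTSTRAPPING

Fix $0<a<b<1$, let $\tilde g_n$ be an estimator of $g$, and define

$$S_n=\sup_{x\in[a,b]}\frac{\pi n^{1/2}h\,|\hat f_n(x)-f(x)|}{2\|K\|_2\,\hat m\,\tilde g_n(x)^{1/2}},\qquad F_{n,f}(x)=P_f(S_n\le x).$$

Up to the constant $\|K\|_2$, this is the statistic $\|Y_{n,6}\|$ of [23]. The band

$$\hat f_n(x)\pm\frac{2\|K\|_2\,\hat m\,\tilde g_n(x)^{1/2}}{\pi n^{1/2}h}\,q^*,\qquad x\in[a,b], \tag{2.1}$$

contains $f$ exactly when $S_n\le q^*$. Every bootstrap takes $q^*$ to be a quantile of some estimate of $F_{n,f}$. We therefore study

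$$\mathcal E_n(s,L)=\inf_{\hat F}\ \sup_{f\in\mathcal F(s,L)}E_f\sup_x|\hat F(x)-F_{n,f}(x)|,$$

where the infimum is over all estimators with values in $[0,1]$, and the class $\mathcal F(s,L)$ is defined below. The constant estimator shows that $\mathcal E_n(s,L)\le1/2$.

### 2.2. ASSUMPTIONS

Fix $s>0$ and $B\ge2/(1-b)$, and put $p=\lceil s\rceil-1$. For $L>0$, let $\mathcal F(s,L)$ consist of the densities on $[0,1]$ such that

$$f\le B,\qquad \int_b^1f\ge1/B,\qquad |f^{(p)}(x)-f^{(p)}(y)|\le L|x-y|^{s-p}.$$

**Assumption 1.** The kernel $K_0$ vanishes outside $[-1,1]$, has a Lipschitz derivative on $\mathbb R$, and integrates to one. Its moments of orders $1,\dots,p$ vanish.

**Assumption 2.** The bandwidth is deterministic, and $n^{-1/2}\le h\le n^{-\kappa}$ for some $\kappa>0$ and all large $n$.

**Assumption 3.** The estimators $\tilde g_n$ and $\hat m$ are positive. Uniformly over each class $\mathcal F(s,L)$, one has $\sup_{[a,b]}|\tilde g_n-g|=o_p(1/\log n)$ and $\hat m-m=O_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

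Below, $c$ and $C$ are positive constants that depend only on $a,b,B,s,\kappa,K_0$, unless stated otherwise. All remainder terms are uniform over $\mathcal F(s,L)$.

For $f\in\mathcal F(s,L)$ we have $\frac23B^{-1/2}\le m\le1$, and (1.1) gives

$$g\le C,\qquad g\ge\frac1{2B}\ \text{ on }[0,b],\qquad |g(z)-g(z')|\le C|z-z'|^{1/2}\quad(z,z'\ge0). \tag{2.2}$$

Integration by parts gives

$$|K(x)|+|K'(x)|\le C(1+|x|)^{-3/2}. \tag{2.3}$$

For every compactly supported $\gamma\in C^1(\mathbb R)$,

$$\int_0^\infty\!\!\int_0^\infty(vy)^{-1/2}\gamma'(t+v+y)\,dy\,dv=-\pi\gamma(t). \tag{2.4}$$

It follows that, for $x\ge h$,

$$E\hat\phi_h(x)=\phi_h(x):=\int K_0(t)\phi(x-ht)\,dt.$$

The biweight kernel used in [23] satisfies assumption 1 for $s\le2$. By (2.2) and Bernstein's inequality, a biweight kernel estimator of $g$ with bandwidth $n^{-1/2}$, truncated below at $1/(2B)$, has error $o_p(n^{-1/5})$ uniformly on $[a,b]$. It thus satisfies assumption 3. So does the estimator $\hat m=\frac{n\pi}2(\sum_i Z_i^{-1/2})^{-1}$ of [24], because $Z_1^{-1/2}$ has mean $\pi/(2m)$ and uniformly bounded moments of each order below two.

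### 2.3. AUXILIARY RESULTS

Put $T=(b-a)/h$ and $u=(2\log T)^{1/2}$, so that $\kappa\log n\le u^2\le\log n$ for large $n$. The standardized bias is

$$\mu_f(t)=\frac{\pi n^{1/2}h}{2\|K\|_2}\cdot\frac{(\phi_h-\phi)(a+ht)}{g(a+ht)^{1/2}},\qquad t\in[0,T].$$

Let $W$ be a two-sided Brownian motion and $X(t)=\|K\|_2^{-1}\int K(t-z)\,dW(z)$. This stationary process has a mean-square continuous derivative $X'$. Its covariance satisfies

$$r(t)=1-\lambda t^2/2+o(t^2),\qquad\lambda=\|K'\|_2^2/\|K\|_2^2,$$

and $\sup_{|t|\ge t_0}|r(t)|<1$ for each $t_0>0$. The first lemma is the usual strong approximation (cf. [2, 24]), with the bias retained.

**Lemma 2.1.** *Under assumptions 1–3, on a suitable probability space,*

$$S_n=\{1+o_p(u^{-2})\}\max_{[0,T]}|X+\mu_f|+o_p(1/u).$$

*Proof.* Replacing $\tilde g_n$ by $g$ produces the factor $1+o_p(u^{-2})$. In $(\hat f_n-f)/\hat m=\hat\phi_h-f/\hat m$, replacing $f/\hat m$ by $\phi$ changes the statistic by $O_p(hn^{\kappa/2})$.

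By the Komlós–Major–Tusnády theorem ([10, Theorem 4.4.1]), the uniform empirical process is within $O_p(n^{-1/2}\log n)$ of a Brownian bridge. Integrate by parts, using (2.3), and express the bridge through a Brownian motion. Up to a uniform error $O_p((nh)^{-1/2}\log n+h^{1/2})$, the standardized version of $\hat\phi_h(x)-\phi_h(x)$ becomes

$$\frac1{h^{1/2}\|K\|_2}\int K\Big(\frac{x-z}h\Big)\Big(\frac{g(z)}{g(x)}\Big)^{1/2}dW(z).$$

Now replace $g(z)/g(x)$ by one. By (2.2) and (2.3), the error is a Gaussian process with variance $O(h)$, whose increments have standard deviation $O(|x-x'|/h+|x-x'|^{1/2})$. Its supremum is $O_p((h\log n)^{1/2})$ by Dudley's bound ([12, Chapter 2]). Rescaling time completes the proof. □

The next lemma gives the distribution of the maximum for a trend with no regularity beyond continuity. Its proof combines Pickands' double sum method (see [19]) with the Chen–Stein method.

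Fix $0<\delta\le1/10$, and put $\mathcal X=[(1-2\delta)u,(1+2\delta)u]$ and $w_0=(\log u)/u$. For $x\in\mathcal X$ and a continuous $\mu$ with $|\mu|\le\delta u$, define

$$\Lambda_\mu(x)=\frac{\sqrt\lambda}{2\pi}\sum_\pm\int_1^{T-1}\max_{|t-y|\le w_0}\exp\Big\{-\tfrac12(x\mp\mu(t))^2\big(1+\lambda(t-y)^2\big)\Big\}dy.$$

This is a continuous decreasing function of $x$. Uniformly in $\mu$, it tends to infinity at the left end of $\mathcal X$ and to zero at the right end. Changing $x$ by $o(1/u)$ multiplies it by $1+o(1)$.

Divide $[0,T]$ into $\lceil uT\rceil$ equal intervals, called *cells*, and put

$$\Sigma_\mu(x)=\frac1u\sum_\pm\sum_{\text{cells }I}\max_{t\in I}e^{-(x\mp\mu(t))^2/2}.$$

**Lemma 2.2.** *As $T\to\infty$, uniformly in such $x$ and $\mu$,*

$$P\Big(\max_{[0,T]}|X+\mu|\le x\Big)=e^{-\Lambda_\mu(x)}+o(1),\qquad c\Sigma_\mu(x)-o(1)\le\Lambda_\mu(x)\le C\Sigma_\mu(x).$$

*Proof.* Let $\Psi$ be the standard normal tail function. As $v\to\infty$, the ratio $\Psi(v-\xi/v)/\Psi(v)$ tends to $e^\xi$ locally uniformly and is at most $e^{2|\xi|}$.

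*Step 1: short intervals.* Fix an integer $M$. Let $I$ have length at most $M/u$, and let $v=x\mp\mu$, so that $0.7u\le v\le1.3u$. We claim that

$$P(X(t)>v(t)\text{ for some }t\in I)\sim\frac{\sqrt\lambda}{2\pi}\int_{\mathbb R}\max_{t\in I}e^{-v(t)^2(1+\lambda(t-y)^2)/2}\,dy. \tag{2.5}$$

We may assume that $I$ starts at zero. Put $v_0=\min_Iv$ and $\tilde X(t)=X(t)-r(t)X(0)$. Since $\tilde X$ is independent of $X(0)$, the probability equals $E\Psi(v_0-\Xi/v_0)$, where

$$\Xi=\max_{t\in I}\ r(t)^{-1}\{v_0\tilde X(t)-v_0^2(1-r(t))-v_0(v(t)-v_0)\}.$$

Mean-square continuity of $X'$ gives $u\max_I|\tilde X(t)-tX'(0)|=o_p(1)$. Hence $\Xi=\Xi_0+o_p(1)$, with

$$\Xi_0=\max_{t\in I}\{v_0tX'(0)-\lambda v_0^2t^2/2-v_0(v(t)-v_0)\}.$$

By the Dudley and Borell inequalities, $|\Xi|$ and $|\Xi_0|$ have uniformly bounded exponential moments of each order. The probability is therefore asymptotic to $\Psi(v_0)Ee^{\Xi_0}$. Substituting $X'(0)=\lambda v_0y$, this is asymptotic to

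$$\frac{\sqrt\lambda}{2\pi}\int_{\mathbb R}\max_{t\in I}\exp\{-v_0^2/2-v_0(v(t)-v_0)-\lambda v_0^2(t-y)^2/2\}\,dy.$$

This exponent is at least the one in (2.5). For $|y|\le M'/u$, its maximizer satisfies $v(t)-v_0=O(1/u)$, and there the two exponents differ by $O(u^{-2})$. The relative contribution of $|y|>M'/u$ is uniformly small when $M'$ is large. This proves (2.5).

*Step 2: pairs of cells.* Let $i$ run over the pairs consisting of a cell $I_i$ and a sign $\varsigma_i$. Write $|i-j|$ for the difference between the positions of the cells, and set it to infinity if the signs differ. Put

$$v_i=\min_{I_i}(x-\varsigma_i\mu),\qquad\tau_i=u^{-1}e^{-v_i^2/2},\qquad E_i=\Big\{\max_{I_i}\varsigma_i(X+\mu)>x\Big\}.$$

Thus $\Sigma:=\Sigma_\mu(x)=\sum_i\tau_i$. We claim that, for $i\ne j$ and some $c_0\in(0,1/5]$,

$$P(E_i\cap E_j)\le C(\tau_i+\tau_j)\big(e^{-c|i-j|^2}+T^{-c_0}\big). \tag{2.6}$$

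On $I_i\times I_j$, the field $Y(t,t')=\{\varsigma_iX(t)+\varsigma_jX(t')\}/2$ has variance at most

$$\sigma^2=1-c\min\{1,(|i-j|-1)^2/u^2\}\ge1/2.$$

Regress $Y$ on its value $Y_0$ at a point of maximal variance. Then $\max|Y|\le|Y_0|+\max|\tilde Y|$, where the residual $\tilde Y$ is independent of $Y_0$ and $u\max|\tilde Y|$ has bounded exponential moments. With $\bar v=(v_i+v_j)/2$,

$$P(E_i\cap E_j)\le2E\Psi\big((\bar v-\max|\tilde Y|)/\sigma\big)\le C\Psi(\bar v/\sigma)\le Cu^{-1}e^{-\bar v^2/2}e^{-\bar v^2(1-\sigma^2)/2}.$$

This gives (2.6).

*Step 3: blocks.* Let $V_i(y)$ be the integrand in (2.5), including the constant, for $I=I_i$ and $v=x-\varsigma_i\mu$. Then

$$V_i(y)\le Cu\tau_ie^{-cu^2\operatorname{dist}(y,I_i)^2},\qquad V_i(y)\ge cu\tau_i\quad\text{for }y\in I_i.$$

Consequently, $\Lambda^\circ=\sum_\pm\int\max_{i:\varsigma_i=\pm}V_i$ lies between $c\Sigma$ and $C\Sigma$, and

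$$0\le\Lambda^\circ-\Lambda_\mu(x)\le C\Sigma e^{-c(\log u)^2}+Ce^{-u^2/8}.$$

This proves the second assertion of the lemma. For equal signs we also get $\int\min(V_i,V_j)\le C(\tau_i+\tau_j)e^{-c|i-j|^2}$.

For each sign, group the cells into blocks of $M$ consecutive cells, the two extreme blocks being possibly shorter. A pair $i,j$ is separated for at most a fraction $|i-j|/M$ of the $M$ possible offsets. Hence, for some offset,

$$\sum_{i,j\text{ in different blocks}}(\tau_i+\tau_j)e^{-c|i-j|^2}\le C\Sigma/M. \tag{2.7}$$

Associate with each block the union of its events $E_i$. By (2.5), (2.7) and Bonferroni's inequality for the regions under the graphs of the $V_i$, the probabilities of the block events add up to $\Lambda^\circ+O(\Sigma/M)+o(\Sigma)$.

*Step 4: Poisson approximation.* Multiply $K$ by a smooth cut-off at distance $T^{c_0/2}$, keeping the normalization $\|K\|_2^{-1}$, and call the resulting process $X^\circ$. By (2.3), $X-X^\circ$ and its derivative have standard deviations $O(T^{-c_0/2})$. Thus

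$$P\Big(\max_{[0,T]}|X-X^\circ|>u^{-2}\Big)\le T^{-10}$$

for large $T$. Since $\tau_i\ge T^{-2}$, applying Steps 1–3 at the levels $x\pm u^{-2}$ shows that their conclusions hold for $X^\circ$ as well.

For $X^\circ$, each block event is independent of the family of blocks farther away than $2T^{c_0/2}$. Call the remaining blocks its neighbours. By [1, Theorem 1], the probability that no block event occurs differs from $\exp(-\text{sum of their probabilities})$ by at most $b_1+b_2$. Here $b_1$ is the sum of the products of the probabilities over neighbouring pairs, and $b_2$ is the sum of the probabilities of intersections over distinct neighbouring pairs. We have

$$b_1\le C\Sigma T^{c_0/2-0.49},\qquad b_2\le C\Sigma\,(M^{-1}+uT^{-c_0/2}).$$

Letting $T\to\infty$ and then $M\to\infty$ proves the first assertion uniformly on $\{\Lambda_\mu(x)\le A\}$, for each $A$. If $\Lambda_\mu(x)>A$, both terms are at most $e^{-A}+o(1)$, by monotonicity in $x$. □

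Lemmas 2.1 and 2.2 show that, whenever $|\mu_f|\le\delta u$,

$$\sup_{x\in\mathcal X}\big|F_{n,f}(x)-\exp\{-\Lambda_{\mu_f}(x)\}\big|=o(1). \tag{2.8}$$

The main step is to approximate the integrand of $\Lambda_\mu$, with small relative error, by a polynomial in smoothed values of $\mu$. We use the Chebyshev approximation of OR from [18], nested along a tree. Similar square-root savings appear in nested quantum search ([4]) and in quantum maximization of Hölder functions ([13]). Here the variables are real, and the coefficients must be controlled as well.

Fix $0<\nu\le1/2$ and $C_0\ge1$. Consider polynomials in finitely many of the variables $z_{w,t}$, where $u^{-5}\le w\le1$ and $|t|\le w_0$. Let $\mathcal N(P)$ be the number obtained from $P$ by replacing each coefficient by its modulus and each $z_{w,t}$ by $C_0u/w$. This norm is submultiplicative. Put

$$\Phi(t,z)=-\tfrac12(x-z)^2(1+\lambda t^2).$$

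**Lemma 2.3.** *There is $\delta\in(0,1/100]$, depending only on $\nu$ and $C_0$, with the following property. Let $0<\varepsilon\le\nu$ and $\rho=\min\{\delta u^2,u^{5\nu-\varepsilon}\}$. For large $u$ and each $x\in\mathcal X$, there is a polynomial $P_x$ with $\deg P_x\le u^2$ and $\mathcal N(P_x)\le T^{1/25}$ such that*

$$e^{-x^2/2}P_x(z)=(1+o(1))\max_{|t|\le w_0}e^{\Phi(t,\mu(t))}.$$

*This holds uniformly over $x\in\mathcal X$ and over all continuous $\mu$ and numbers $z_{w,t}$ satisfying*

$$z_{1,t}=0,\qquad u|z_{w,t}-\mu(t')|\le\rho w^\nu\quad\text{for }t,t'\in[-w_0,w_0],\ |t-t'|\le w. \tag{2.9}$$

*Proof.* Condition (2.9) implies $|\mu|\le\delta u$ and $|z_{w,t}|\le2\delta u$. Put

$$U=\Phi(0,z_{w_0,0})+x^2/2,\qquad M=\max_{|t|\le w_0}\Phi(t,\mu(t))-\Phi(0,z_{w_0,0}).$$

We approximate $e^U$ and $e^M$ separately. We use the fact that the Taylor polynomial of $e^y$ of degree $k\ge10|y|$ has relative error at most $e^{-k}$.

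*Step 1: the factor $e^U$.* Let $v_j=\max\{2^{-j},w_0\}$. Write $U=\sum_jU_j$, where $1\le j\le\lceil\log_2(1/w_0)\rceil$ and

$$U_j=\Phi(0,z_{v_j,0})-\Phi(0,z_{v_{j-1},0}).$$

These are quadratic polynomials with $|U_j|\le C\delta u^22^{-j\nu}$ and $\mathcal N(U_j)\le C4^ju^2$. Replace each $e^{U_j}$ by its Taylor polynomial of degree $k_j=\lceil10C\delta u^22^{-j\nu}\rceil$. The product has relative error $o(1)$ and degree at most $C\delta u^2$.

Since $\sum_{i\le k}y^i/i!\le(ey/k)^k$ for $y\ge k$, the logarithm of its norm is at most

$$\sum_jk_j\log(C8^j/\delta)\le C\delta\log(1/\delta)\,u^2.$$

The constants here depend only on $\nu$ and $C_0$. Choose $\delta$ so that the degree is at most $u^2/2$ and the last bound is at most $u^2/100$.

As $T^{1/25}=e^{u^2/50}$, it remains to approximate $e^M$ by a polynomial of size $o(u^2)$, where

$$\operatorname{size}(P)=\max\{1,\deg P,\log\mathcal N(P)\}.$$

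We use three rules.

- Size is subadditive under products.
- A linear combination with coefficients $c_i$ adds at most $\log^+\sum|c_i|$ to the largest size of its terms.
- Substitution into a polynomial of degree $k\ge1$, bounded by $3$ on $[0,1]$, multiplies the size by at most $Ck$. Indeed, the moduli of its coefficients add up to at most $C^k$.

In the rest of this proof, constants may also depend on $\varepsilon$ and $C_0$.

*Step 2: a tree.* Put $J=\lceil8/\varepsilon\rceil$ and $q=\lceil u^{(4-\varepsilon)/J}\rceil$. Split $[-w_0,w_0]$ into $q$ equal parts, and repeat this to depth $J$. An interval $I$ of depth $j$ has half-length $w_j=w_0q^{-j}\ge u^{-5}$. With $t_I$ its midpoint, put

$$\Phi_I=\Phi(t_I,z_{w_j,t_I}),\qquad M_I=\max_{t\in I}\Phi(t,\mu(t))-\Phi_I.$$

The polynomial $\Phi_I$ has size $O(\log u)$. On the relevant range, $|\partial_z\Phi|\le Cu$ and $|\partial_t\Phi|\le Cu^2w_0$. Moreover, $u^2w_0w_j\le\rho w_j^\nu$ for large $u$. Hence

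$$|\Phi(t,\mu(t))-\Phi_I|\le\Delta_j:=C\rho w_j^\nu,\qquad t\in I.$$

Note that $\Delta_j=q^{\nu(J-j)}\Delta_J$ and $\Delta_J\le Cu^{-\varepsilon(1-\nu)}\log u\to0$. We have $|M_I|\le\Delta_j$ and

$$M_I=\max_{I'}(D_{I'}+M_{I'}),\qquad D_{I'}=\Phi_{I'}-\Phi_I\in[-2\Delta_j,2\Delta_j], \tag{2.10}$$

where $I'$ runs over the children of $I$. At the root, $M_I=M$.

*Step 3: two univariate polynomials.* For $u^{-3}\le\theta\le1/4$, let $H_\theta$ be the distribution function on $[-3,3]$ with density proportional to

$$\mathcal T_k\big(1+(\theta^2-v^2)/9\big)^2,$$

where $\mathcal T_k$ is the Chebyshev polynomial. This expression is at most one for $\theta\le|v|\le3$, and at least $e^{ck\theta}/4$ for $|v|\le\theta/2$. Taking $k=\lceil C\theta^{-1}\log u\rceil$, we get a nondecreasing polynomial of degree $O(\theta^{-1}\log u)$ with

$$H_\theta(-v)=1-H_\theta(v),\qquad H_\theta(-\theta)\le u^{-3}.$$

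For $\theta=1/(5\sqrt q)$, define a polynomial $\chi$ by

$$\chi(v^2)=1-H_\theta(v+2\theta)+H_\theta(v-2\theta).$$

It has degree $O(\sqrt q\log u)$ and maps $[0,1]$ into itself. It is at most $2u^{-3}$ on $[0,1/(25q)]$ and at least $1-u^{-3}$ on $[1/(2q),1]$.

*Step 4: comparing a maximum with a threshold.* Fix $1\le l\le J$. For every interval $I$ of depth $j\le l$ and every real $y$, we construct a polynomial $A_{I,y}$ of size at most $q^{(l-j+1)/2}(\log u)^C$. Under (2.9), it takes values in $[0,1]$ and satisfies

$$\begin{aligned}A_{I,y}&\ge1-2u^{-3}&&\text{if }M_I>y+(l-j+1)\Delta_l,\\ A_{I,y}&\le2u^{-3}&&\text{if }M_I<y-(l-j+1)\Delta_l.\end{aligned} \tag{2.11}$$

For $j=l$, the constant $\mathbf 1\{y\le0\}$ works. Suppose that $j<l$ and that the children have been treated. Put $\theta=\Delta_l/(8\Delta_j)$. For a child $I'$, let $v=D_{I'}/(2\Delta_j)\in[-1,1]$ and

$$G_{I',y}=\sum_{i\in\mathbb Z:\ |i\theta|\le3/2}\big\{H_\theta(v-i\theta)-H_\theta(v-(i+1)\theta)\big\}\,A_{I',\,y-2\Delta_ji\theta}.$$

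The weights in braces are nonnegative and add up to at most one. The three weights with $|i-\lfloor v/\theta\rfloor|\le1$ add up to at least $1-2u^{-3}$, and for these indices $|2\Delta_ji\theta-D_{I'}|\le\Delta_l/2$. Therefore $G_{I',y}\in[0,1]$, and

$$\begin{aligned}G_{I',y}&\ge1/2&&\text{if }D_{I'}+M_{I'}>y+(l-j+1)\Delta_l,\\ G_{I',y}&\le4u^{-3}&&\text{if }D_{I'}+M_{I'}<y-(l-j+1)\Delta_l.\end{aligned}$$

By (2.10), the polynomial $A_{I,y}=\chi(q^{-1}\sum_{I'}G_{I',y})$ satisfies (2.11). If $s_j$ denotes the largest size at depth $j$, then

$$s_j\le C\sqrt q\,\log u\,\big\{s_{j+1}+Cq^{\nu(l-j)}(\log u)^2\big\}.$$

Since $\nu\le1/2$ and $J$ is fixed, the claimed size bound follows by induction.

*Step 5: the factor $e^M$.* With $I$ the root and the polynomials of Step 4 for the given $l$, put

$$M^{(l)}=-\Delta_0+\Delta_l\sum_{i=1}^{\lceil2\Delta_0/\Delta_l\rceil}A_{I,\,-\Delta_0+i\Delta_l},\qquad M^{(0)}=0.$$

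Since $\Delta_0/\Delta_l\le Cu^2$, (2.11) gives $|M^{(l)}-M|\le C\Delta_l$. The size of $M^{(l)}$ is at most $q^{(l+1)/2}(\log u)^C$. Furthermore,

$$e^M=(1+o(1))\prod_{l=1}^Je^{M^{(l)}-M^{(l-1)}},\qquad|M^{(l)}-M^{(l-1)}|\le C\Delta_{l-1}\le q^{(J-l+1)/2}.$$

Replace the $l$-th factor by its Taylor polynomial of degree $\lceil10q^{(J-l+1)/2}\rceil$. The relative error is $o(1)$, and the product has size at most

$$q^{J/2+1}(\log u)^C\le Cu^{2-\varepsilon^2/8}(\log u)^C=o(u^2).\qquad\square$$

### 2.4. MAIN RESULTS

Unbiased estimation of approximating polynomials, paired with moment matching for the lower bound, is a known approach to nonsmooth functionals, see [7, 17]. We apply it to $\Lambda_{\mu_f}$.

**Theorem 2.4.** *Under assumptions 1–3, there is $c_*>0$, not depending on $L$, with the following property. If, for some $\varepsilon>0$ and all large $n$,*

$$LR_n\le\min\{c_*\log n,\ (\log n)^{5s/2-\varepsilon}\},$$

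*then $\mathcal E_n(s,L)\to0$.*

*Proof.* Put $\nu=\min\{s,1/2\}$. We may assume that $\varepsilon\le\nu$. From the first half of the sample, compute the truncated kernel estimator of $g$ described in Section 2.2, and call it $\bar g$. We condition on this half and assume that $\sup_{[a,b]}|\bar g-g|\le n^{-1/5}$, which holds with probability tending to one. Define

$$\mu_w(t)=\frac{\pi n^{1/2}h}{2\|K\|_2}\cdot\frac{(\phi_h-\phi_{wh})(a+ht)}{\bar g(a+ht)^{1/2}},\qquad u^{-5}\le w\le1.$$

By Taylor's formula, $|\phi_{wh}-\phi|\le CL(wh)^s$ on $[a,b]$. The function $t\mapsto(\phi_h-\phi)(a+ht)$ is Hölder with exponent $\min\{s,1\}$ and constant $CLh^s$. For $s>1$, this follows by applying the bias bound to $\phi'$. Together with (2.2), these facts give

$$\mu_1=0,\qquad u|\mu_w(t)-\mu_f(t')|\le CLR_nw^\nu\quad\text{for }|t-t'|\le w. \tag{2.12}$$

Split the second half of the sample into $d=\lfloor u^2\rfloor$ groups of size $\lfloor n/(2d)\rfloor$. Computing $\hat\phi_h-\hat\phi_{wh}$ from the $i$-th group gives an unbiased estimator $\hat\mu^{(i)}_w(t)$ of $\mu_w(t)$. By (2.2) and (2.3),

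$$\operatorname{Var}\hat\mu_w^{(i)}(t)\le\frac{Cu^2}{w^2},\qquad\big|\operatorname{Cov}\big(\hat\mu_w^{(i)}(t),\hat\mu_{w'}^{(i)}(t')\big)\big|\le u^C\big\{(1+|t-t'|)^{-3/2}+h\big\}. \tag{2.13}$$

Choose $C_0$ so that the $L_2$-norm of $\hat\mu_w^{(i)}(t)$ is at most $C_0u/w$ whenever $|\mu_w(t)|\le u$. Take $\delta$ and $\rho$ from Lemma 2.3. If $c_*$ is small enough, the factor $CLR_n$ in (2.12) is at most $\rho$ for large $n$. Then $|\mu_f|\le\delta u$, and for each $y\in[1,T-1]$ condition (2.9) holds with

$$\mu=\pm\mu_f(y+\cdot),\qquad z_{w,t}=\pm\mu_w(y+t).$$

Each monomial of $P_x$ has at most $d$ factors. Order them, and replace the $i$-th factor $z_{w,t}$ by $\pm\hat\mu_w^{(i)}(y+t)$. This gives an unbiased estimator $\hat P_x^\pm(y)$ of the corresponding value of $P_x$, with $L_2$-norm at most $\mathcal N(P_x)$. Put

$$\hat\Lambda(x)=\frac{\sqrt\lambda}{2\pi}\,e^{-x^2/2}\sum_\pm\int_1^{T-1}\hat P_x^\pm(y)\,dy.$$

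By Lemma 2.3, $E\hat\Lambda(x)=(1+o(1))\Lambda_{\mu_f}(x)$ uniformly on $\mathcal X$.

To bound the variance, pad every monomial with ones to $d$ factors. The covariance of two estimated monomials $\prod\xi_i$ and $\prod\xi_i'$ is $\prod E\xi_i\xi_i'-\prod E\xi_iE\xi_i'$. Telescoping this difference and using (2.13), we obtain, for either choice of signs,

$$\big|\operatorname{Cov}\big(\hat P_x^\pm(y),\hat P_x^\pm(y')\big)\big|\le u^CT^{-1}\mathcal N(P_x)^2\qquad\text{if }|y-y'|\ge T^{2/3}.$$

The remaining pairs $(y,y')$ have measure at most $2T^{5/3}$. Since $e^{-x^2/2}\le T^{-1+4\delta}$,

$$\operatorname{Var}\hat\Lambda(x)\le CT^{-2+8\delta}\,T^{5/3}\,T^{2/25}\le CT^{-1/6}.$$

Take a grid of $O(u^3)$ points $x_k$ in $\mathcal X$, including the endpoints, with mesh at most $u^{-2}$. Put $\hat F(x_k)=\exp\{-\max(\hat\Lambda(x_k),0)\}$. Chebyshev's inequality, a union bound and (2.8) give

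$$\max_k|\hat F(x_k)-F_{n,f}(x_k)|=o_p(1). \tag{2.14}$$

By (2.8), $F_{n,f}$ varies by $o(1)$ between consecutive grid points and on each side of $\mathcal X$. Extending $\hat F$ as a step function completes the proof. □

The estimator can be turned into a smoothed bootstrap. For a density estimator $\tilde f$, draw $Z_1^*,\dots,Z_n^*$ from the density that (1.1) assigns to $\tilde f$. Compute $S_n$ from this sample, with $\tilde f$ in place of $f$. The resulting bootstrap distribution function is $F_{n,\tilde f}$.

**Corollary 2.5.** *Under the conditions of Theorem 2.4, there is an estimator $\tilde f$, whose construction uses the class $\mathcal F(s,L)$, such that $\sup_x|F_{n,\tilde f}(x)-F_{n,f}(x)|=o_p(1)$. If $q^*$ is the $(1-\alpha)$-quantile of $F_{n,\tilde f}$, $0<\alpha<1$, then the band (2.1) has coverage probability $1-\alpha+o(1)$ and width $O_p((\log n/n)^{1/2}h^{-1})$. All three statements hold uniformly over $\mathcal F(s,L)$.*

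*Proof.* Choose a finite subset of $\mathcal F(s,L)$ whose vectors $(F_{n,f}(x_k))_k$ form a $1/n$-net, in the maximum norm, of all such vectors. Let $\tilde f$ be its element whose vector is closest to $(\hat F(x_k))_k$. The first statement follows from (2.14) and the sentence after it.

The jumps of $F_{n,f}$ are uniformly $o(1)$. For every small $\varepsilon>0$, with probability tending to one, $q^*$ lies between the quantiles of $F_{n,f}$ of orders $1-\alpha\pm\varepsilon$. This gives the coverage. The width bound follows from $q^*=O_p(u)$. □

We now turn to the lower bound. The moment-matching weights in its proof are a version of the dual polynomial for OR from [6, 20].

**Theorem 2.6.** *Under assumptions 1–3, for every $\varepsilon>0$ there is $C_\varepsilon$, not depending on $L$, such that $\mathcal E_n(s,L)\ge1/2-\varepsilon$ for all sufficiently large $n$ that satisfy*

$$LR_n\ge C_\varepsilon\min\Big\{\log n,\ \frac{(\log n)^{5s/2}}{(\log\log n)^{2s}}\Big\}.$$

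*Proof.* Put $\eta=\varepsilon/2$. We construct a point $x$ and priors $\Pi_0,\Pi_1$ on $\mathcal F(s,L)$ such that:

(i) the two marginal laws of the sample are within $\eta$ in total variation;

(ii) $F_{n,f}(x)\ge1-\eta$ with $\Pi_0$-probability at least $1-\eta$, and $F_{n,f}(x)\le\eta$ with $\Pi_1$-probability one.

For any estimator, the two Bayes risks then add up to at least

$$E_0\{F_{n,f}(x)-\hat F(x)\}+E_1\{\hat F(x)-F_{n,f}(x)\}\ge1-4\eta,$$

which proves the theorem. The hypothesis implies $R_n\ge1$, and hence $n^{1/2}h\ge n^c$, for large $n$.

*Step 1: perturbations.* Take a nonzero, compactly supported $\gamma\in C^\infty(\mathbb R)$ with $\int\gamma=0$, and put

$$\psi_1(t)=-\frac2\pi\int_0^\infty y^{-1/2}\gamma(t+y)\,dy,\qquad\psi=\psi_1'.$$

The function $\psi_1$ and all its derivatives are $O((1+|t|)^{-3/2})$. By (2.4), $\frac12\int_0^\infty y^{-1/2}\psi(t+y)\,dy=\gamma(t)$. After translating, compressing and rescaling $\gamma$, we may assume that

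$$\operatorname{supp}\gamma\subset(-\tfrac12,\tfrac12),\qquad\psi(0)=1,\qquad\sum_{i\in\mathbb Z\setminus\{0\}}|\psi(i)|\le\tfrac12.$$

In particular, $\psi$ vanishes on $[1/2,\infty)$.

Let $0<w\le1$ and $0<\theta=O(u)$. For distinct points $t_i\in[w/2,T-w/2]$ of a lattice with spacing $w$, put

$$\varphi(t)=\theta\sum_i\psi\Big(\frac{t-t_i}w\Big),\qquad\phi(y)=\frac32+\frac1{n^{1/2}h}\,\varphi\Big(\frac{y-a}h\Big),\quad y\in[0,1].$$

Then $\frac12\int_z^1(y-z)^{-1/2}\phi(y)\,dy$ equals

$$g(z)=g_0(z)+\theta\Big(\frac w{nh}\Big)^{1/2}\sum_i\gamma\Big(\frac{z-a-ht_i}{wh}\Big),\qquad g_0(z)=\tfrac32(1-z)^{1/2}. \tag{2.15}$$

This function integrates to one over $[0,1]$. It is therefore the density (1.1) for $f=\phi/\int_0^1\phi$, and $f/m=\phi$.

Uniformly on $[0,1]$, $f=1+O(n^{-c})$ and $g=g_0+O(n^{-c})$. Since $|\varphi^{(j)}|\le C\theta w^{-j}$ for $j\le p+1$, we have $f\in\mathcal F(s,L)$ for large $n$ as soon as

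$$Cu\theta w^{-s}\le LR_n. \tag{2.16}$$

The summands in (2.15) have disjoint supports. Each of them, with its prefactor, is a function $\zeta$ satisfying

$$n\int\zeta^2/g_0\le C\theta^2w^2. \tag{2.17}$$

Finally, put $\omega(t)=\pi\{2\|K\|_2\,g_0(a+ht)^{1/2}\}^{-1}$, which is bounded above and away from zero. Then

$$\mu_f=\omega\,(K_0*\varphi-\varphi)+o(1/u),\qquad|K_0*\varphi|\le C\theta w. \tag{2.18}$$

The last bound follows by integrating by parts, since $\psi=\psi_1'$.

*Step 2: the threshold $\log n$.* Let $D$ be a large constant. Use the single point $t_1=T/2$ and $w=D^{-2}$. By (2.18), $\mu_f=\theta\bar\mu+o(1)$, where $\bar\mu$ does not depend on $\theta$. For large $D$, the maximum $\beta$ of $|\bar\mu|$ is at least a constant $c_1>0$ independent of $D$, and $|\bar\mu|\le\beta/4$ outside $[t_1-1,t_1+1]$.

Let $\Pi_0$ and $\Pi_1$ be the point masses corresponding to $\theta_0=4u/c_1$ and $\theta_1=\theta_0+D$. With probability tending to one, $\max_{[0,T]}|X|\le2u$. Lemma 2.1 thus gives, under $\Pi_j$,

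$$|S_n-\theta_j\beta|\le\max_{|t-t_1|\le1}|X(t)|+o_p(1).$$

The law of this maximum depends on neither $n$ nor $D$. Hence (ii) holds at $x=(\theta_0+D/2)\beta$ if $D$ is large.

The computation giving (2.17) bounds the $\chi^2$-divergence between the two densities of the observations by $CD^2w^2/n=CD^{-2}/n$. So (i) also holds for large $D$. Condition (2.16) is satisfied if $LR_n\ge C_\varepsilon\log n$.

*Step 3: matching moments.* Let $N\ge2$ be a fixed integer, and put

$$d=\lceil2\log n/\log\log n\rceil,\qquad Q=Nd^2.$$

Consider the $d+2$ nodes $0,1,N,4N,\dots,d^2N$. Give the node $z$ a weight $k(z)$ proportional to $\prod_{z'\ne z}(z-z')^{-1}$, with $k(0)=1$. These are the weights of a divided difference, so they annihilate all polynomials of degree at most $d$. Direct computation gives $k(1)<0$ and

$$|k(Nj^2)|=\frac1{Nj^2-1}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac4{Nj^2}.$$

Normalize the positive and negative parts of $k$ to probability measures $\pi_0$ and $\pi_1$ on $\{0,\dots,Q\}$. Their first $d$ moments coincide, and

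$$\pi_0(\{0\})\ge1-7/N,\qquad\pi_1(\{0\})=0. \tag{2.19}$$

Divide each cell into $Q$ equal *slots*, and let $w$ be their length. Put $\theta=D/u$, with $D$ a large constant. Under $\Pi_j$, independently in each cell, draw a number from $\pi_j$ and occupy that many slots, chosen uniformly at random. The points $t_i$ are the midpoints of the occupied slots. Since $w\ge1/(2uQ)$, condition (2.16) holds if

$$LR_n\ge CDN^s(\log n)^{5s/2}(\log\log n)^{-2s}.$$

*Step 4: proof of (i) for these priors.* First replace the sample by a Poisson process with intensity $2ng$. Its likelihood ratio with respect to the intensity $2ng_0$ is a product of factors $1+\xi_i$ over the occupied slots. Under $2ng_0$, the variables $\xi_i$ attached to different slots are independent and centred. By (2.17),

$$E\xi_i^2\le\exp(C\theta^2w^2)-1\le1/Q.$$

Under $\Pi_j$, the mixed likelihood ratio of one cell is $\sum_Sp_j(S)\prod_{i\in S}\xi_i$, where $p_j(S)$ is the probability that all slots in $S$ are occupied. Given the number of occupied slots, this probability is a polynomial of degree $|S|$ in that number. Hence $p_0(S)=p_1(S)$ for $|S|\le d$. By orthogonality, the squared $L_2$-distance between the two mixed ratios is at most

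$$\sum_{l>d}\binom Ql Q^{-l}\le\frac1{d!}=n^{-2+o(1)}.$$

The cells are independent and their number is $O(un^{1/2})$. The total variation distance between the two Poisson mixtures is thus at most $n^{-1/2+o(1)}$.

The total number of points has the same law for every $f$, and it exceeds $n$ with probability tending to one. Selecting $n$ of the points at random then yields the original experiment. This proves (i).

*Step 5: proof of (ii) for these priors.* By (2.18), there are constants $c_2,C_2>0$, independent of $D$ and $N$, with two properties for large $n$. First, $u|\mu_f|\le C_2D$ everywhere. Second, $u|\mu_f|\ge c_2D$ at the midpoint of every occupied slot.

Put $x=u+c_2D/(2u)$. Then $\Sigma_{\mu_f}(x)$ lies between two absolute constant multiples of

$$e^{-c_2D/2}\cdot\frac1{\lceil uT\rceil}\sum_{\text{cells }I}\exp\Big(u\max_I|\mu_f|\Big).$$

Under $\Pi_1$, every cell has an occupied slot, by (2.19). Lemma 2.2 gives

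$$\Lambda_{\mu_f}(x)\ge ce^{c_2D/2}-o(1).$$

If a cell and its right neighbour are both empty, then $|\varphi|\le C\theta Q^{-1/2}$ on that cell, so $u|\mu_f|=o(1)$ there. By (2.19) and the law of large numbers, with $\Pi_0$-probability tending to one this applies to all but a fraction $15/N$ of the cells. On that event,

$$\Lambda_{\mu_f}(x)\le Ce^{-c_2D/2}\big(1+e^{C_2D}/N\big).$$

Choose $D$ large and then $N\ge e^{C_2D}$. Property (ii) follows from (2.8). □

**Corollary 2.7.** *Under assumptions 1–3, the following statements hold.*

(a) *Let $s>2/5$. Then $\mathcal E_n(s,L)\to0$ for every $L>0$ if and only if $R_n=o(\log n)$, that is, $h=o(h_n^\circ)$.*

(b) *Let $s,L>0$ and $R_n=(\log n)^{\vartheta+o(1)}$. Then $\mathcal E_n(s,L)\to0$ if $\vartheta<\min\{1,5s/2\}$, and $\mathcal E_n(s,L)\to1/2$ if $\vartheta>\min\{1,5s/2\}$.*

(c) *Let $L>0$. If $s>2/5$ and $h=c'h_n^\circ$, with $c'>0$ small enough in terms of $L$ and $c_*$, then $\mathcal E_n(s,L)\to0$. In this case the band of Corollary 2.5 has asymptotically exact coverage and width $O_p((\log n/n)^{s/(2s+2)})$. If $s\le2/5$, then $\mathcal E_n(s,L)\to1/2$ whenever $\liminf h/h_n^\circ>0$.*

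*Proof.* Use (1.2), Theorems 2.4 and 2.6, and Corollary 2.5. For the necessity in (a), take a subsequence along which $R_n/\log n$ is bounded away from zero, and choose $L$ large. For the last claim, note that $(\log n)^{5s/2}(\log\log n)^{-2s}=o(\log n)$ for all $s\le2/5$, including $s=2/5$. □

## 3. CONCLUDING REMARKS

Corollary 2.7(a) describes exactly how far the undersmoothing assumption of [23] can be weakened if consistency is to be uniform over Hölder balls. The condition $nh^{2s+2}\log n\to0$ can be replaced by $nh^{2s+2}/\log n\to0$, and by nothing weaker.

The lower bounds concern uniform estimation of the distribution of $S_n$. They do not exclude conservative bands, bands with another centre, or bands that attain the nominal coverage without estimating this distribution. The procedure of Theorem 2.4 and Corollary 2.5 shows that the threshold is attainable, and we make no claim about its performance at the sample sizes simulated in [23].

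Two finer questions remain open. For $s>2/5$, the constants in Theorems 2.4 and 2.6 do not match. For $s\le2/5$, the two bounds on $R_n$ differ by a factor $(\log n)^{o(1)}$.
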